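# Collaborative Learning in Log-Star Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the collaborative learning model of Awerbuch and Kleinberg, $n$ users choose repeatedly among $m$ resources and share their experiences, although most of them may be lying. Good advice spreads from user to user, and the regret carries a factor of $\log n$. We ask how much of this dependence on the size of the system is caused by the liars. To isolate their effect, we let the quality of each resource be constant in time. Suppose that an $\alpha$ fraction of the users are honest and share a taste.

(1) For fixed costs in $\{0,1\}$, the optimal regret per user is $\Theta(m/(\alpha n)+\log^* n)$, when $m\ge n$ and $\alpha$ is bounded away from 1. For $m=n$ the best previous bound was $O(\alpha^{-1}\log n/\log\log n)$.

(2) For noisy costs, with $m=n$ and constant $\alpha<1$, the optimal regret per user over $T\ge(\log^* n)^2$ rounds is
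$$\Theta\left(\sqrt{T\,\frac{\log^* n}{\log\log^* n}}\right).$$

The algorithms tolerate a dishonest majority. The lower bounds need only an arbitrarily small constant fraction of dishonest users.

## 1 Introduction

> *A liar will not be believed, even when he speaks the truth.*
> — Aesop

Awerbuch and Kleinberg [4] identify three obstacles to learning from the experience of others: some users lie, tastes differ, and resources change. Their algorithm TrustFilter overcomes all three by having each agent learn whom to ask for advice. When $m=\Theta(n)$ and a constant fraction of the agents are honest and like-minded, its regret per agent is $O(\log n\cdot T^{2/3}\log T)$. There are two plausible explanations for the logarithmic dependence on the size of the system.

**Time.** If costs vary adversarially, even a learner who sees every cost has regret of order $\sqrt{T\log m}$ [8].

**Distrust.** An agent can check only one tip per round, and liars can supply many. It therefore seems that the set of well-informed agents can grow by only a constant factor per round.

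The second explanation applies even if costs never change. It is also how the logarithm arises in [4], as the length of a path in the reputation network. We ask what distrust costs on its own, when expected costs do not vary. We determine the answer up to constant factors. The logarithm can be replaced by an iterated logarithm, and it cannot be removed altogether.

### 1.1 Our approach

Our algorithm keeps a set of candidate resources and a *jury* of agents, which it splits at random into one panel per candidate. If few candidates win the support of their panels, the number of jurors per candidate grows exponentially. If many win support, then either good candidates are plentiful or many jurors have lied. In this case we form a new jury out of the *dissenters on the successful panels*. The new jury may be a tiny part of the old one. However, it has about as many honest members per candidate, and fewer liars.

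With noisy costs, the obvious test of a resource at accuracy $\delta$ takes $\delta^{-2}$ samples. We use a shorter test that even the best resource rarely passes. This slows the removal of liars and speeds up the removal of candidates. Balancing the two produces the factor $\log\log^* n$. For the matching lower bound, we construct a single distribution of feedback that conceals all short investigations of all resources at once.

### 1.2 Comparison with existing work

#### 1.2.1 Search among untrusting peers

The case of fixed costs, discussed in [4, Section 3.1], is due to Awerbuch, Patt-Shamir, Peleg and Tuttle. Their algorithms in [5,6] mix random sampling with random advice and have logarithmic regret. For $m=n$, their later paper [7] achieves $O(\alpha^{-1}\log n/\log\log n)$, achieves $O(1)$ when the dishonest fraction is polynomially small, and proves a lower bound of $\Omega(1/\alpha)$. We close the gap between these bounds in the communication model of [4].

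Our first phase adapts their idea of narrowing a candidate set while allowing each agent one vote, and we also use their random advice rule. Discarding agents who have been caught lying is a common device; see [3,16]. The new step is to shrink the jury in proportion to the candidate set.

#### 1.2.2 Bandits with dishonest agents

Vial, Shakkottai and Srikant [16] show that collaboration helps in stochastic bandits when malicious agents are few compared with the number of resources. Mitra et al. [15] study linear bandits with an honest majority. For $m$ unrelated resources and a constant fraction of liars, their regret is polynomial in $m$. Christiano [10] allows a dishonest majority, but each user sees the cost of every option. We know of no earlier bound for noisy costs that is tight in its dependence on $n$ in our regime.

#### 1.2.3 Noisy search in few rounds

Iterated logarithms arise when a single trusted learner searches with noisy queries in few rounds [1,12]. There too, the effort spent on each surviving candidate grows as a tower, and our lower bound for fixed costs is in this spirit. Those algorithms rely on errors being random, so that repetition removes them. Our lower bound for noisy costs extends the standard device of making two distributions identical by contaminating both [9].

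## 2 Statement of the Problem and the Results

There is a set $X$ of $n\ge2$ agents and a set $Y$ of $m$ resources. Put $\beta=1+m/n$. Let $\ell=\log^* n$ be the number of applications of $\log_2$ needed to bring $n$ down to at most 1.

In each of $T$ rounds, every agent $x$ selects a resource $y_t(x)$ and observes its cost, a number in $[0,1]$. Before the first round and after each round, every agent posts a message on a public channel. As in [4], all agents must commit to their messages before reading those posted at the same time.

A *coalition* is a set $H$ of agents, fixed in advance, who follow the algorithm and share a function $c:Y\to[0,1]$. We consider two kinds of costs.

- Costs are *fixed* if $c$ takes values in $\{0,1\}$ and a member who selects $y$ observes $c(y)$.
- Costs are *noisy* if a member who selects $y$ observes a random variable with mean $c(y)$, independently across agents and rounds.

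The members do not know $H$. All other agents are controlled by an adversary who knows $H$, $c$ and the whole past. This covers honest agents with other tastes, so our upper bounds apply to several coalitions simultaneously.

Let $y^*$ minimize $c$ and put $c^*=c(y^*)$. The *gap* of $y$ is $c(y)-c^*$. The *regret* of $x\in H$ is
$$R_x=\mathbf E\sum_{t=1}^T\bigl(c(y_t(x))-c^*\bigr).$$

The channel supplies *common coins*. Each agent attaches to its message a random element of a suitable finite abelian group, with missing elements counted as zero. Since some summand is honest, the sum is uniform and independent of the past and of the reports posted with it.

### 2.1 Our results

**Theorem 2.1.** *For fixed costs there is an algorithm, knowing neither $\alpha$ nor $T$, under which each member $x$ of each coalition of size at least $\alpha n$ has*
$$R_x=O(\beta/\alpha+\log^* n).$$

If $\alpha n$ honest agents form $k$ coalitions of arbitrary sizes, averaging this bound gives regret $O(k\beta/\alpha+\log^* n)$ per honest agent.

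**Theorem 2.2.** *Fix $\alpha>0$ and an upper bound on $\beta$. Let $n$ be sufficiently large and let $T\ge\ell^2$. For noisy costs there is an algorithm, knowing $\alpha$ and $T$, under which each member $x$ of each coalition of size at least $\alpha n$ has*
$$R_x=O\bigl(\sqrt{T\ell/\log\ell}\,\bigr).$$

**Theorem 2.3.** *Fix $\alpha<1$. Let $n$ be sufficiently large and let $m\ge n$. For every algorithm there are instances with $|H|\ge\alpha n$ on which the average of $R_x$ over $H$ is*

*(a) $\Omega(\ell)$, with fixed costs, if $T\ge\ell$;*

*(b) $\Omega(\sqrt{T\ell/\log\ell}\,)$, with noisy costs, if $T\ge\ell^2$.*

The honest agents also need $\Omega(m/(\alpha n))$ rounds before any of them selects $y^*$ [4, Section 6]. Hence Theorem 2.1 is optimal for $m\ge n$, $1/n\le\alpha\le1-\Omega(1)$ and $T\ge\beta/\alpha+\ell$.

The dependence on $\ell$ is due to distrust. If the members of $H$ knew one another, they could divide up the resources and handle fixed costs in $O(\beta/\alpha)$ rounds. With noisy costs they could jointly run the minimax algorithm of [2], using the reduction of [14] for delayed feedback. For constant $\alpha$ and $\beta$, their average regret would then be $O(\sqrt T+m)$, which is $O(\sqrt T)$ for large $T$.

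## 3 The Algorithm JuryFilter

### 3.1 Intuition

Suppose that costs are fixed and only $y^*$ has cost 0. Suppose also that each panel has about $h$ honest members and $h/\alpha$ members in all. We keep a candidate if $h/2$ members of its panel approve it, so $y^*$ is kept.

If at most an $e^{-\sqrt h}$ fraction of the candidates are kept, then $h$ grows by a factor of $e^{\sqrt h}$. This can happen only about $\log^* n$ times.

Otherwise, the successful panels far outnumber the panels that happen to be short of honest members. So almost every successful panel has about $h$ honest members, who said no, and at least $h/2$ liars, who said yes. We retain only the members of successful panels who said no. The number of honest jurors per candidate is still about $h$, while the total number per candidate has dropped by $h/2$. This can happen only about $2/\alpha$ times.

Neither kind of step undoes the progress made by the other, so the two counts add.

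### 3.2 The algorithm

We describe the algorithm in a form that serves both upper bounds. A *test* is a procedure of fixed duration by which an agent examines a resource and obtains the answer yes or no. In one *step*, each agent may perform a test and post the result. A missing answer counts as no.

JuryFilter has parameters $a,q\in(0,1]$, and it outputs a list of sets of resources. Put
$$\gamma=aq,\qquad \varepsilon=\gamma/1000,\qquad h_0=100/\varepsilon^4 .$$
The candidate set is initially $C=Y$. The algorithm halts if $C$ ever becomes empty.

**Phase 1.** For $j=0,1,\dots$ let
$$K_j=m/2^j,\qquad s_j=\gamma n/K_j,\qquad b_j=\lceil100(j+1)/s_j\rceil .$$
If $s_j\ge h_0$, go to Phase 2. Otherwise run stage $j$, in batches of $b_j$ steps.

- In each step, append $C$ to the list. Every agent then tests an independent uniform member of $C$, and votes for it if the answer is yes. Only an agent's first vote in Phase 1 is counted.
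- After the $i$th batch, let $C'$ consist of the members of $C$ with at least $ib_js_j/4$ votes in this stage. If $|C'|\le K_j/2$, replace $C$ by $C'$ and end the stage.

Thus $|C|\le K_j$ at the start of stage $j$.

**Phase 2.** Start with the jury $P=X$ and the number $N=an$, which estimates the number of honest jurors. While $|C|>100$, perform the following step.

1. Put $K=|C|$ and $h=N/K$. Add fewer than $K$ temporary dummies to $P$, who say no, so that $K$ divides its size. Using common coins, split it uniformly at random into $K$ equal panels, one per candidate.
2. Each juror tests the candidate of its panel. Let $C'$ consist of the candidates that receive at least $qh/2$ answers yes.
3. If $|C'|\le Ke^{-\sqrt h}$, the step is a *cut*. Leave $P$ and $N$ unchanged.
4. Otherwise the step is a *purge*. Replace $P$ by the set of real jurors who sat on the panels of $C'$ and said no. Replace $N$ by $h|C'|$, and append $C'$ to the list.
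5. In either case, replace $C$ by $C'$.

When the loop ends, append $C$ to the list.

### 3.3 Analysis of JuryFilter

**Lemma 3.1.** *There is an absolute constant $A\ge10$ such that, whatever the agents post, Phase 1 takes at most $A\beta/\gamma$ steps. Phase 2 has at most $4/\gamma$ purges and at most $\ell+1$ cuts. In particular, the list has $O(\beta/\gamma)$ entries.*

*Proof.* If stage $j$ continues after $i$ batches, then it has used more than $(K_j/2)(ib_js_j/4)=ib_j\gamma n/8$ votes. There are at most $n$ votes in all, so Phase 1 takes at most $8/\gamma+\sum_jb_j$ steps. There are $O(1+\log(\beta/\gamma))$ stages, and
$$\sum_{j\ge0}\frac{100(j+1)}{s_j}=\frac{400m}{\gamma n}.$$
This proves the first claim.

Phase 2 starts with $h\ge h_0$. A purge leaves $h$ unchanged. A cut that does not empty $C$ multiplies $h$ by at least $e^{\sqrt h}$, so it replaces $u=\sqrt h/2\ge1$ by at least $2^u$. Since $h\le n$, there are at most $\ell+1$ cuts.

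The ratio $|P|/N$ starts at $1/a$ and is unchanged by cuts. After a purge it is at most
$$\frac{|C'|\,(|P|/K+1-qh/2)}{h|C'|}=\frac{|P|}N+\frac1h-\frac q2\le\frac{|P|}N-\frac q4 .$$
It is never negative, so there are at most $4/(aq)$ purges. $\square$

Now suppose that a set $S$ of at least $an$ agents follows the algorithm. Suppose that their tests are independent, that a test of $y$ gives yes with probability $p(y)$, and that $p(y^*)\ge q$. Call $y$ *poor* if
$$p(y)\le\frac{\gamma}{100A\beta}. \tag{1}$$
The right side is at most $\varepsilon$, so $y^*$ is not poor.

**Lemma 3.2.** *An agent who draws an independent uniform member of each nonempty listed set obtains, with probability at least $1/250$, a resource that is not poor.*

*Proof.* Let $g(C)$ be the fraction of $C$ that is not poor, with $g(\emptyset)=0$. Call the execution *open* as long as the sum of $g$ over the entries listed so far is less than $1/100$. We show that with probability at least $1/2$ it is no longer open at the end. This suffices, since $(1-e^{-1/100})/2\ge1/250$.

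*Phase 1.* In each step, a member of $S$ obtains yes with probability at most $g(C)+\gamma/(100A\beta)$. The expected number of times it obtains yes while the execution is open is therefore at most $1/50$. By Markov's inequality, the probability that half of $S$ votes while the execution is open is at most $1/25$.

As long as $y^*\in C$ and at least half of $S$ has not voted, the votes for $y^*$ in a step of stage $j$ dominate a $\mathrm{Bin}(\lceil|S|/2\rceil,q/K_j)$ variable, conditionally on the past. Its mean is at least $s_j/2$. By the Chernoff bound, the probability that $y^*$ is dropped after batch $i$ of stage $j$, before half of $S$ has voted, is at most
$$e^{-ib_js_j/16}\le e^{-6i(j+1)} .$$
These terms sum to less than $1/100$. So with probability at least $0.95$, either the execution is no longer open after Phase 1, or $y^*\in C$.

*Phase 2.* We maintain the following invariant while the execution is open:
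$$y^*\in C\qquad\text{and}\qquad|P\cap S|\ge0.9N. \tag{2}$$

Consider a step that begins with (2), and put $\mu=|P\cap S|/K\ge0.9h$. The number of members of $S$ on a given panel is hypergeometric with mean $\mu$. By the convex comparison with sampling with replacement [13, Theorem 4], the numbers of them who say yes and no obey the usual Chernoff bounds. In particular, $y^*$ is dropped with probability at most $e^{-qh/12}\le e^{-\sqrt h}$.

Call a poor candidate *thin* if fewer than $(1-2\varepsilon)\mu$ members of $S$ on its panel say no. The expected number who say no is at least $(1-\varepsilon)\mu$. So a poor candidate is thin with probability at most $e^{-0.4\varepsilon^2h}\le e^{-4\sqrt h}$. By Markov's inequality, more than $\varepsilon Ke^{-\sqrt h}$ candidates are thin with probability at most $e^{-\sqrt h}$.

Call the step *unlucky* if $y^*$ is dropped or there are that many thin candidates. This has conditional probability at most $2e^{-\sqrt h}\le2/h$. Every cut at least doubles $h$, so the sum of $2/h$ over all steps is at most $(8/\gamma+4)/h_0<1/100$. Thus some step is unlucky with probability less than $1/100$.

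Suppose that no step is unlucky. In a purge we have $|C'|>Ke^{-\sqrt h}$, so at least $(1-g(C')-\varepsilon)|C'|$ members of $C'$ are poor and not thin. Each of them contributes at least $(1-2\varepsilon)\mu$ members of $S$ to the new jury. The purge therefore multiplies $|P\cap S|/N$ by at least $1-g(C')-3\varepsilon$.

This ratio starts at 1 or more, and cuts do not change it. While the execution is open it is therefore at least
$$1-\frac1{100}-3\varepsilon\cdot\frac4\gamma>0.9 .$$
So (2) persists. If the execution is still open when the loop ends, then $y^*\in C$ and $|C|\le100$. The last entry of the list then has $g(C)\ge1/100$, as required. $\square$

### 3.4 Fixed costs

*Proof of Theorem 2.1.* We may assume that $c^*=0$. A test selects a resource once and answers yes if its cost is 0. Thus the poor resources are exactly those of cost 1.

Epoch $i=0,1,\dots$ consists of 500 *runs* with parameter $L_i=2^i\lceil\beta+\ell\rceil$. An agent is *satisfied* in a run if it found a resource of cost 0 before the run began. It then selects and advertises that resource throughout the run, and it still contributes to the common coins. Every other agent does the following.

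1. Take part in JuryFilter with $a=\beta/L_i$ and $q=1$.
2. Select a random member of each nonempty listed set.
3. For $L_i$ rounds, choose a random agent and select the resource it advertises, if any.

By Lemma 3.1, a run takes $O(L_i)$ rounds.

Suppose that $L_i\ge2\beta/\alpha$ and that $x\in H$ is unsatisfied. If at least half of $H$ is unsatisfied, then Lemma 3.2 applies to those agents, and $x$ finds a resource of cost 0 with probability at least $1/250$. Otherwise each round of part 3 succeeds with probability at least $\alpha/2$, so $x$ succeeds with probability at least $1-1/e$.

Such an epoch therefore leaves $x$ unsatisfied with conditional probability at most $e^{-2}<1/4$. Since $L_i$ doubles from one epoch to the next, the expected time until $x$ is satisfied is $O(\beta/\alpha+\ell)$. It incurs no regret afterwards. $\square$

## 4 Noisy costs

In this section, constants may depend on $\alpha$ and on the bound on $\beta$. We always run JuryFilter with $a=\alpha/2$.

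### 4.1 A test that rarely succeeds

Given a threshold $\theta\in[0,1]$, an accuracy $\delta\le1/4$ and a number $w\ge1$, put
$$U=\left\lceil\frac{\ln(200A\beta/\alpha)}{\delta}\right\rceil,\qquad V=\left\lceil\frac1{w\delta}\right\rceil,\qquad M=\left\lceil\frac1{w\delta^2}\right\rceil+U+2V .$$

To test $y$, an agent selects it repeatedly and moves a counter that starts at 0. After observing cost $z$, it adds 1 with probability $(1+\theta-z)/2$ and otherwise subtracts 1. It stops when the counter reaches $U$ or $-V$, or after $M$ moves. The answer is yes if the counter has reached $U$.

The counter is a random walk with drift $\theta-c(y)$. Let $\pi(d)$ be the probability of yes at drift $d$. By coupling, $\pi$ is nondecreasing. We run JuryFilter with $q=\pi(\delta)$.

**Lemma 4.1.** *The test has the following properties.*

*(a) If $c(y)\le\theta-\delta$, then $p(y)\ge q$. If $c(y)\ge\theta+\delta$, then $y$ is poor.*

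*(b) There is a constant $B$ such that $q\ge e^{-Bw}$.*

*(c) The selections made in a test have expected regret at most $V+M(\theta-c^*)^+$.*

*Proof.* (a) Every accepting path has $U$ more upward moves than downward moves. Hence
$$\pi(-\delta)=\Bigl(\frac{1-\delta}{1+\delta}\Bigr)^U q\le\frac{\alpha q}{200A\beta},$$
which is the bound in (1). Both claims follow by monotonicity.

(b) Let $W$ be a symmetric random walk. By the reflection principle,
$$q\ge\pi(0)\ge\Pr\Bigl(W_M\ge U,\ \min_{t\le M}W_t>-V\Bigr)=\Pr(U\le W_M<U+2V).$$
The interval contains $V$ integers $v$ with the parity of $M$. For each of them, the standard bound on binomial coefficients [11, Lemma 17.5.1] gives $\Pr(W_M=v)\ge(2M)^{-1/2}e^{-v^2/M}$. Here $v=O(1/\delta)$ and $1/(w\delta^2)\le M=O(1/\delta^2)$. Thus $q\ge\Omega(1/w)\,e^{-O(w)}$.

(c) Let $\nu\le M$ be the expected number of moves. The counter ends at or above $-V$, so Wald's identity gives $\nu(c(y)-\theta)\le V$. Now add $\nu(\theta-c^*)$ to both sides. $\square$

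From now on take $w=(\ln\ell)/(2B)$, which is at least 1 for large $n$. Then $q\ge\ell^{-1/2}$. By Lemma 3.1, JuryFilter takes $O(\ell)$ steps and lists $O(\sqrt\ell)$ sets.

### 4.2 The algorithm

Put $\delta_0=\sqrt{\ell/(wT)}$ and $\delta_j=2^j\delta_0$. Let $J$ be the least index with $\delta_J\ge1/8$. For constants $B_1,B_2$ chosen below, put
$$r_j=\lceil B_1(j+1)\rceil,\qquad\tau_j=\lceil B_2(j+1+\ln\ell)/\delta_j^2\rceil .$$

Each agent holds an *incumbent* resource, initially arbitrary. It selects its incumbent whenever it has nothing else to do. The agents pass through the scales $j=J,\dots,0$, stopping early if time runs out. At scale $j$, with $\delta=\delta_j$, they proceed as follows.

1. Each agent $x$ selects its incumbent $\tau_j$ times and posts the average cost $u_x$.
2. The following is repeated $r_j$ times.
   - Common coins choose a uniform agent $x'$ and a uniform integer $i\in\{-2,\dots,7\}$. Let $\theta$ be $u_{x'}-i\delta$, truncated to $[0,1]$.
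   - The agents run JuryFilter with the test of Section 4.1. An agent $x$ with $\theta>u_x+3\delta$ performs no tests and always says no.
   - Each agent draws a random member of each nonempty listed set, and lets these resources *challenge* its incumbent one after another.

In a challenge, the agent selects the challenger $y$ and the incumbent $z$ alternately, up to $\tau_j$ times each. It keeps the sum of the observed differences, cost of $z$ minus cost of $y$. It abandons the challenge if the sum falls below $-\tau_j\delta$. It makes $y$ the incumbent if the challenge is completed with a sum of at least $\tau_j\delta/2$.

To keep the agents synchronized, each test is allotted $M$ rounds and each challenge $2\tau_j$ rounds.

### 4.3 Analysis

*Proof of Theorem 2.2.* Say that a challenge *errs* if it installs $y$ although $c(y)>c(z)$, or fails to install $y$ although $c(y)\le c(z)-\delta$. By Hoeffding's maximal inequality, this has probability at most $2e^{-\tau_j\delta^2/8}$. The expected increase in the incumbent's gap during a challenge is at most
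$$\sup_{d>0}\ d\,e^{-\tau_j(d+\delta/2)^2/2}\le\delta e^{-\tau_j\delta^2/8},$$
where we used $\tau_j\ge\delta^{-2}$.

Put $\xi_j=16^{-j-1}$. Choose $B_1$ so that $(1-\alpha/5000)^{r_j}\le\xi_j$. An agent conducts $O(r_j\sqrt\ell)$ challenges at scale $j$. So we can choose $B_2\ge1$ such that the following hold for each $x\in H$ at scale $j$.

- The estimate $u_x$ is off by more than $\delta$ with probability at most $\xi_j$.
- Some challenge of $x$ errs with probability at most $\xi_j$.
- The increases in the gap of its incumbent have expected sum at most $\xi_j\delta_j$.

*Quality of the incumbents.* Let $f_j$ be the maximum, over $x\in H$, of the probability that the incumbent of $x$ has gap greater than $4\delta_j$ after scale $j$. Regard the initial state as the end of scale $J+1$, so that $f_{J+1}=0$. We claim that $f_j\le16^{-j}$. If $c^*+2\delta>1$, every gap is below $2\delta$, so assume otherwise.

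Let $S$ consist of the members of $H$ who enter scale $j$ with gap at most $8\delta$ and whose estimates are off by at most $\delta$. By Markov's inequality, $|S|<|H|/2$ with probability at most $2(f_{j+1}+\xi_j)$.

Suppose that $|S|\ge|H|/2$. Each $x'\in S$ has $u_{x'}-c^*\in[-\delta,9\delta]$. So each repetition has
$$\theta\in[c^*+\delta,\ c^*+2\delta]$$
with probability at least $\alpha/20$. In that event all members of $S$ perform their tests. By Lemma 4.1(a), $p(y^*)\ge q$ and every resource with gap greater than $3\delta$ is poor.

By Lemma 3.2, each repetition therefore gives a given $x\in H$ a challenger of gap at most $3\delta$ with conditional probability at least $\alpha/5000$. If this happens once and no challenge of $x$ errs, then $x$ ends the scale with gap at most $4\delta$. Thus $f_j\le2f_{j+1}+4\xi_j$, and the claim follows by induction.

Fix $x\in H$, and let $\Gamma_j$ be the largest gap of its incumbent from the start of scale $j$ onwards. This is at most the smallest of its gaps at the ends of scales $j+1,\dots,J+1$, plus the sum of all increases. Hence
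$$\mathbf E\,\Gamma_j\le4\delta_{j+1}+\sum_{i>j}4\delta_{i+1}f_i+\sum_i\xi_i\delta_i=O(\delta_j). \tag{3}$$

*Regret.* At scale $j$, each selection of the incumbent has regret at most $\Gamma_j$. Agent $x$ performs tests only if $\theta\le u_x+3\delta_j$. By (3) and the variance of $u_x$,
$$\mathbf E\,(u_x+3\delta_j-c^*)^+=O(\delta_j).$$
By Lemma 4.1(c), a step of JuryFilter thus has expected regret
$$O(V+M\delta_j)=O\Bigl(1+\frac1{w\delta_j}\Bigr).$$

The sum in a challenge never falls below $-\tau_j\delta_j-1$. By Wald's identity and (3), a challenge has expected regret $O(\tau_j\delta_j)$. The same bound holds for the estimation of $u_x$. The expected regret at scale $j$ is therefore
$$O\left((j+1)\left[\ell+\frac{\ell}{w\delta_j}+\frac{\sqrt\ell\,(j+1+\ln\ell)}{\delta_j}\right]\right).$$

The rounds after scale 0 contribute $O(T\delta_0)$, by (3). Since $\sqrt\ell\ln\ell=O(\ell/w)$, summing over $j$ gives
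$$R_x=O\Bigl(\ell(J+1)^2+\frac{\ell}{w\delta_0}+T\delta_0\Bigr).$$
The assumption $T\ge\ell^2$ gives $\delta_0\le\ell^{-1/2}$. So both $w$ and $J+1$ are $O(\log(1/\delta_0))$, and the first term is dominated by the second. The second and third terms both equal $\sqrt{T\ell/w}$. $\square$

## 5 Lower bounds

Put $\eta=(1-\alpha)/2$ and $L=\lfloor\ell/2\rfloor$. Choose $y^*$ uniformly, and make each agent dishonest independently with probability $\eta$. All observed costs will be 0 or 1. A dishonest agent runs the given algorithm faithfully, but on feedback of its own invention. We extend the algorithm arbitrarily to any histories on which it is undefined.

We will show that, with probability at least $3/4$, all but $\sqrt n$ agents incur the claimed regret. Moreover, $|H|\ge\alpha n$ with probability $1-o(1)$. Gaps are nonnegative, so averaging then yields a fixed pair $(H,y^*)$ as Theorem 2.3 requires.

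### 5.1 A tower lemma

**Lemma 5.1.** *Let $\mathbb P$ and $\mathbb Q$ be probability measures. Let $N_0=0,N_1,\dots,N_L$ be nonnegative random variables with $\mathbf E_{\mathbb Q}N_i\le L$. Suppose that, for each $i<L$, both $N_i$ and $N_{i+1}$ are measurable in a $\sigma$-field on which $\mathbb P$ has likelihood ratio $\Lambda_i$ with respect to $\mathbb Q$. Suppose also that, for every integer $b\ge1$,*
$$\mathbb P\bigl(N_i\le b,\ \ln\Lambda_i>16L^2b\bigr)\le\frac1{8L}. \tag{4}$$
*Then $\mathbb P(N_L\le\sqrt n)\ge3/4$ for sufficiently large $n$.*

*Proof.* Put $b_0=1$ and $b_{i+1}=\lceil8L^2e^{16L^2b_i}\rceil$. By (4) and Markov's inequality under $\mathbb Q$,
$$\mathbb P(N_i\le b_i,\ N_{i+1}>b_{i+1})\le\frac1{8L}+e^{16L^2b_i}\frac L{b_{i+1}}\le\frac1{4L}.$$
Summing over $i$ gives $\mathbb P(N_L>b_L)\le1/4$.

For $i\ge1$ we have $b_i\ge e^{16L^2}$. Hence $b_{i+1}\le2^{b_i^2}$, and so $b_{i+1}^3\le2^{b_i^3}$. It follows that
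$$\log^*(b_L^3)\le L+\log^*(b_1^3)=L+O(\log^*L)<\ell .$$
Therefore $b_L^3<n$. $\square$

An *execution* records the coins of all agents and their feedback, true or invented. It determines all selections and messages, but it does not record who is honest. We take $\mathbb P$ to be the joint law of $y^*$ and the execution. Under $\mathbb Q$, the resource $y^*$ will be uniform and independent of the execution.

The *history* $\sigma$ of an agent is its sequence of selections and feedback. A *density* is a nonnegative function $\varphi$ on histories with two properties. First, $\varphi(\emptyset)=1$. Second, for each possible next selection, $\varphi(\sigma)$ is the average of $\varphi$ over the two one-round extensions of $\sigma$. Densities are exactly the likelihood ratios of rules for generating feedback, relative to fair coin flips.

Since honesty is not recorded, each agent's feedback has density $(1-\eta)\varphi_{\rm honest}+\eta\varphi_{\rm dishonest}$. Suppose that this mixture is $\varphi_{y^*}$ under $\mathbb P$, and that each agent has density $\rho>0$ under $\mathbb Q$. Because agents are dishonest independently, the likelihood ratio up to any given round is
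$$\prod_{x\in X}\frac{\varphi_{y^*}(\sigma_x)}{\rho(\sigma_x)} . \tag{5}$$

### 5.2 Fixed costs

*Proof of Theorem 2.3(a).* Let $y^*$ have cost 0 and all other resources cost 1. Dishonest agents use fair coin flips as feedback. Under $\mathbb Q$ everything is the same, except that all resources have cost 1.

Let $N_i$ be the number of agents who select $y^*$ in the first $i$ rounds. Then $\mathbf E_{\mathbb Q}N_i\le in/m\le L$. Both $N_i$ and $N_{i+1}$ are determined by $y^*$, the coins, and the feedback of the first $i$ rounds.

In (5), an agent who has not selected $y^*$ contributes the factor 1. Any other agent contributes at most $2^L/\eta$, because $\rho\ge\eta$. Thus $\ln\Lambda_i\le16L^2N_i$ for large $n$, and (4) holds.

By Lemma 5.1, with probability at least $3/4$, all but $\sqrt n$ agents pay 1 in each of the first $L$ rounds. $\square$

### 5.3 Noisy costs

Put
$$\kappa=\lfloor T/L\rfloor,\qquad\omega=2\ln L,\qquad\vartheta=\sqrt{\omega/\kappa},\qquad d=\frac{\eta}{8\sqrt{\kappa\omega}} .$$
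We consider only the first $L\kappa$ rounds, divided into $L$ *periods* of $\kappa$ rounds. The resource $y^*$ has cost 0 with probability $(1+d)/2$, and every other resource has cost 0 with probability $1/2$. Record cost 0 as the sign $+1$ and cost 1 as the sign $-1$.

Fix a history and a resource $y$. Call the first $2\kappa$ selections of $y$ *early* and the rest *late*. Let $k_y$ be the number of early selections, and let $Z_y$ be the sum of their signs. Let $\lambda_y$ and $\lambda'_y$ be the products of $1+d\cdot\text{sign}$ over the early and the late selections, respectively. Then $\lambda_y$ is a density, and honest feedback has density $\lambda_{y^*}\lambda'_{y^*}$.

The next lemma lets the dishonest agents hide the early selections completely, whichever resource is best.

**Lemma 5.2.** *For sufficiently large $n$, there is a positive density $\rho$ on histories of length at most $L\kappa$ such that $\rho\ge(1-\eta)\lambda_y$ for every $y\in Y$. It does not depend on the outcomes of late selections.*

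*Proof.* The function $F_y=\cosh(\vartheta Z_y)/(\cosh\vartheta)^{k_y}$ is a density. Since $\cosh\vartheta\le e^{\vartheta^2/2}$, it satisfies $F_y\ge1-k_y\vartheta^2/2$. Define
$$G=1+L\omega+\sum_{y\in Y}(F_y-1),\qquad\rho=1-\frac\eta2+\frac\eta2\cdot\frac G{1+L\omega}.$$
We have $\sum_yk_y\vartheta^2\le L\omega$, so $G\ge F_y>0$ for every $y$. It follows that $\rho$ is a density and that $\rho\ge1-\eta/2$.

Note that $\lambda_y\le e^{dZ_y}$. If $Z_y\le4\kappa\vartheta$, then $dZ_y\le\eta/2$, and
$$(1-\eta)\lambda_y\le(1-\eta)e^{\eta/2}\le1-\eta/2\le\rho .$$
If $Z_y>4\kappa\vartheta$, we use $d\le\vartheta/2$ and $k_y\le2\kappa$ to obtain
$$F_y/\lambda_y\ge\tfrac12\exp\bigl((\vartheta-d)Z_y-\omega\bigr)\ge\tfrac12e^\omega=L^2/2 .$$
Then $\rho\ge\eta L^2\lambda_y/(4(1+L\omega))$, which is at least $\lambda_y$ for large $L$. $\square$

*Proof of Theorem 2.3(b).* Under $\mathbb Q$, let every agent's feedback have density $\rho$. Under $\mathbb P$, let the dishonest agents invent feedback with density $(\rho-(1-\eta)\lambda_{y^*})/\eta$. This is a density by Lemma 5.2. The mixture is
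$$\varphi_{y^*}=\rho+(1-\eta)\lambda_{y^*}(\lambda'_{y^*}-1).$$
So in (5), an agent with no late selection of $y^*$ contributes the factor 1. By Lemma 5.2, any agent contributes at most $1+\lambda'_{y^*}$.

Call an agent *interested* once it has selected $y^*$ at least $\kappa$ times. Let $N_i$ be the number of interested agents after period $i$. An agent can select at most $L$ resources $\kappa$ times each, so $\mathbf E_{\mathbb Q}N_i\le nL/m\le L$.

Let $\Lambda_i$ be the likelihood ratio at the end of period $i+1$. An agent who is not interested after period $i$ has made no late selection of $y^*$ by the end of period $i+1$. Hence
$$\ln\Lambda_i\le\sum_{x\text{ interested after period }i}\ln\bigl(1+\lambda'_{y^*}(\sigma_x)\bigr). \tag{6}$$

Order the agents by the round in which they become interested, breaking ties by name. At the moment an agent becomes interested, its value of $\lambda'_{y^*}$ is 1. Given $H$ and the past, each later factor of $\lambda'_{y^*}$ has mean $1+d^2$ if the agent is honest. It has mean 1 otherwise, because the dishonest density ignores late outcomes. The final value therefore has conditional mean at most $(1+d^2)^{L\kappa}\le e^L$.

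By Jensen's inequality, the first $b$ terms of (6) have expected sum at most $b\ln(1+e^L)\le2Lb$, where absent terms count as zero. Markov's inequality now gives (4).

By Lemma 5.1, with probability at least $3/4$, all but $\sqrt n$ agents select $y^*$ fewer than $\kappa$ times in the first $L\kappa$ rounds. Every other resource has gap $d/2$. Each of these agents therefore incurs regret at least
$$\frac{(L-1)\kappa d}2=\frac{\eta(L-1)}{16}\sqrt{\frac\kappa\omega}=\Omega\left(\sqrt{\frac{T\ell}{\log\ell}}\right).\qquad\square$$

## 6 Open Problems

We have determined how the regret depends on the size of the system when expected costs do not change. Several questions remain.

(1) Our panels are drawn with common coins, which rely on agents committing to their messages simultaneously. Does Theorem 2.1 hold if dishonest agents may read the other messages first, or if there are only private channels?

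(2) Theorem 2.2 treats $\alpha$ and $\beta$ as constants. What is the optimal dependence on them?

(3) The model of [4] allows the noise of different agents to be correlated. How does this affect the rate in Theorem 2.2?

(4) If expected costs may change a limited number of times, how does the dependence on $n$ pass from $\log^* n$ to $\log n$?
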